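# MOFM-Nav Need Not Settle: Smooth Repulsions That Keep an Ordering-Flexible Formation Deforming Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinated guiding vector field of Hu, Yao and Cao steers $N$ robots along a manifold by attracting their $m$ virtual coordinates to a moving target and repelling them from one another. Their convergence theorem allows any decreasing $C^2$ barrier as the repulsion, and asserts that the virtual distances between neighbors have limits. We show that these limits need not exist. We assume a common attraction gain and a parametrization with bounded first derivatives. Our examples also require a sensing radius at least $\sqrt3$ times the safe radius.

For every $m\ge3$, we construct a decreasing $C^\infty$ repulsion under which $m+4$ robots never settle. This happens on every such manifold and from an open set of initial states, and the closest pair changes infinitely often. For $m\ge3\ell+4$, we show that $m+2$ robots suffice. Their limiting shapes can then form a copy of any compact connected subset of $\mathbb R^\ell$, and all are local energy minimizers. The number $m+2$ is optimal in the following sense: with at most $m+1$ robots, a trajectory that accumulates at a local minimizer converges exponentially to a regular simplex. Our repulsions are specially built. Piecewise analytic ones, including the one in the original simulations, always settle.

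## I. Introduction

In ordering-flexible navigation, no robot is assigned a place in the formation. The formation is expected to emerge from a balance between attraction to a target and repulsion between neighbors. Before asking how fast it emerges, one must know whether the team ever selects a formation at all. This paper shows that a monotone smooth repulsion does not guarantee it.

### A. Related Works

Guiding vector fields with virtual coordinates were used for ordering-flexible navigation on paths in [2] and on surfaces in [3]. Hu, Yao and Cao [1] extended the method to $m$ virtual coordinates under the name MOFM-Nav. Their Theorem 1 has three conclusions:

- C1: the robots approach the manifold.
- C2: their virtual velocities agree asymptotically.
- C3: (a) the virtual centroid approaches the target, and (b) $r<\lim_{t\to\infty}\|\omega_i-\omega_k\|<R$ for neighbors $i,k$.

The proof shows that the forces tend to zero. It does not show that the limit in C3(b) exists.

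Bounded trajectories of analytic or subanalytic gradient systems converge [5], [6], whereas those of smooth gradient systems can spiral forever [4], [5]. The classical spirals use a freely chosen function of two variables. Park and Pego [7] obtained nonconvergence in a structured gradient flow, but with infinitely many degrees of freedom. In formation control, Mou et al. [8] showed that mismatched measurements can make a formation rotate while its shape converges. In [1] there is no mismatch, and the only functional freedom in the energy is one decreasing function of one variable, shared by all pairs. We know of no earlier nonconvergent example under these restrictions.

The closest static results concern pair energies. Cohn and Kumar [9] designed decreasing convex potentials with prescribed ground states on spheres. Davies, Lim and McCann [10] showed that a quartic pair energy is minimized exactly by the spherical measures with the first and second moments of the uniform one. Our first construction starts from that fact. Nurowski [11] obtained continuous families of central configurations by rotating spherical designs relative to each other. Dragnev and Musin [12] classified the stationary configurations of $m+2$ points on the sphere for the logarithmic energy.

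### B. Contribution

Under the assumptions of Section III, we prove three results.

1. For every $m\ge3$ and $N=m+4$, a $C^\infty$ repulsion makes C3(b) fail on an open set of initial states (Theorem 1). This covers the team size, dimension, gains and radii simulated in [1].
2. For $N=m+2$ and $m\ge3\ell+4$, every nonempty compact connected subset of $\mathbb R^\ell$ occurs, up to homeomorphism, as a limit set of stable shapes (Theorem 2).
3. For $N\le m+1$, a trajectory that accumulates at a stable formation settles exponentially. For piecewise analytic repulsions, every trajectory settles (Theorem 3).

The third result uses standard arguments. It shows that the team size in the second is optimal, and it supplies a hypothesis under which the limits in [1] exist.

### C. Notation

Smooth means $C^\infty$. A function is *flat* at a point if it vanishes there with all its derivatives. We write $h(y)=e^{-1/y}$ for $y>0$ and $h(y)=0$ otherwise. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

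Section II recalls the closed loop, and Section III states the problem. Section IV constructs the repulsions, and Section V analyzes the trajectories. Section VI specializes to the parameters of [1], and Section VII concludes.

## II. Preliminaries

### A. Multi-Robot System

There are $N\ge2$ robots. Robot $i$ has position $x_i\in\mathbb R^n$ and virtual coordinates $\omega_i\in\mathbb R^m$. The manifold is parametrized by $f:\mathbb R^m\to\mathbb R^n$, and the target satisfies $\dot\omega_*=(-1)^n\mathbf 1$. Put
$$\Phi_i=x_i-f(\omega_i),\qquad F_i=Df(\omega_i),\qquad z_i=\omega_i-\omega_*.$$
With positive diagonal gains $K_i$ and a common attraction gain $c>0$, the controller of [1] is
$$\dot x_i=(-1)^nF_i\mathbf 1-K_i\Phi_i,\qquad
\dot z_i=F_i^{\sf T}K_i\Phi_i-cz_i+\sum_{k\ne i}\alpha(\|z_i-z_k\|)\frac{z_i-z_k}{\|z_i-z_k\|}.\tag{1}$$

**Definition 1.** Given a safe radius $r>0$ and a sensing radius $R>r$, a $C^1$ function $\alpha$ on $(r,\infty)$ is *admissible* if it strictly decreases on $(r,R)$, vanishes on $[R,\infty)$, and satisfies $\int_r^R\alpha=\infty$.

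A smooth admissible function meets all the requirements on $\alpha$ in [1].

### B. Energy and Shape

Let $\bar z$ be the centroid of the $z_i$, and let $\tau_{ik}=\|z_i-z_k\|^2$. Define
$$w(\tau)=\frac{c\tau}{2N}+\int_{\sqrt\tau}^R\alpha,\qquad \mathcal E=\sum_{i<k}w(\tau_{ik}),$$
$$E=\frac{cN}2\|\bar z\|^2+\mathcal E,\qquad V=\frac12\sum_i\Phi_i^{\sf T}K_i\Phi_i+E .$$
In the state $X=(\Phi,z)$, system (1) reads
$$\dot X=-M(t)\nabla V(X),\qquad M=\operatorname{diag}(D_iD_i^{\sf T}),\qquad D_i=\begin{bmatrix}I&-F_i\\0&I\end{bmatrix}.\tag{2}$$
If $\|Df\|\le L$, the eigenvalues of $M$ lie in $[(1+L)^{-2},(1+L)^2]$.

We call $\tau=(\tau_{ik})$ the *shape*. Whenever $\sum_i\mu_i=0$,
$$-\sum_{i<k}\mu_i\mu_k\tau_{ik}=\Big\|\sum_i\mu_iz_i\Big\|^2.\tag{3}$$
Conversely, $\tau$ comes from a configuration that affinely spans $\mathbb R^m$ if the left side of (3) is positive semidefinite of rank $m$ on $\mathbf 1^\perp$ [14]. These shapes form a smooth submanifold $\mathcal S$ of $\mathbb R^{N(N-1)/2}$. On spanning configurations, $z\mapsto(\bar z,\tau)$ is a proper submersion onto $\mathbb R^m\times\mathcal S$. Hence gradients computed in $z$ and in a chart have comparable norms on compact sets.

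## III. Problem Formulation

**Definition 2.** A trajectory *settles* if $z(t)$ converges. Its *limit set of shapes* is the set of accumulation points of $\tau(t)$ as $t\to\infty$. A *stable formation* is a local minimizer of $E$, not necessarily strict.

**Problem 1.** Decide whether (1) settles for every admissible $\alpha$, at least from almost every initial state. If it does not, determine which limit sets occur and how many robots are needed.

We use the following assumptions.

- **A1.** $f\in C^2$ and $\|Df\|\le L$ for some finite $L$.
- **A2.** $\|z_i(0)-z_k(0)\|>r$ for $i\ne k$.
- **A3.** $R\ge\sqrt3\,r$.

A1 and A2 follow from the assumptions of [1]. A3 is used only in the constructions.

## IV. Repulsion Design

### A. Feasible Potentials and Valleys

We design $w$ near the squared distances that occur and then recover $\alpha$. Let $\mathcal I$ be a finite union of compact intervals inside $(T,3T)$ for some $T>0$. A smooth $w$ on $\mathcal I$ is *feasible* if there is $v_*>0$ such that
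$$w'<v_*<w'+2\tau w''\ \text{ on }\mathcal I,\qquad \sqrt\tau\,(v_*-w'(\tau))\ \text{ strictly decreases on all of }\mathcal I.\tag{4}$$

**Lemma 1.** Under A3, and after rescaling length and energy, a feasible $w$ is the pair potential of a smooth admissible $\alpha$, up to an additive constant on each interval.

*Proof.* Rescale length so that $\mathcal I\subset(r^2,R^2)$, and rescale energy so that $v_*=c/(2N)$. Put $\alpha(s)=2s(v_*-w'(s^2))$ for $s^2\in\mathcal I$. By (4), this function is positive, has negative derivative, and decreases from each interval to the next. Extend it smoothly and monotonically, with a nonintegrable pole at $r$ and a flat zero at $R$. ∎

Feasibility survives $C^2$-small perturbations. In particular, we may add any function that is flat at a point, after cutting it off close enough to that point.

**Definition 3.** The energy has a *valley* if there is a chart $(y,\nu)$ of $\mathcal S$, with $y$ scalar, in which a positive multiple of $\mathcal E$ equals
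$$\text{const}+Z+h(y)^{10}+P\tag{5}$$
for smooth functions $Z$ and $P$ with the following property. There is a smooth curve $(y,\gamma(y))$, $0<y\le y_0$, inside a compact subset of the chart, such that for all small $y>0$:

- **V1.** $Z=0$, $\nabla_\nu Z=0$ and $\nabla_\nu^2Z\succeq h^3I$ at $(y,\gamma(y))$.
- **V2.** $\|\gamma'(y)\|\le1/h$.
- **V3.** $|P|+\|\nabla P\|\le h^{12}$ at $(y,\nu)$ whenever $\|\nu-\gamma(y)\|\le h$.

The *end* of the valley is the set of accumulation points of the curve as $y\downarrow0$.

The function $Z$ holds the shape near the curve, and the slope of $h^{10}$ moves it toward $y=0$. The task is to make $\gamma$ oscillate using a single pair potential.

### B. A Triangle Twisting over a Square

Let $m\ge3$ and $N=m+4$. In $\mathbb R^m=\mathbb C\times\mathbb R\times\mathbb R^{m-3}$, place

- a triangle at $(\frac{\sqrt5}3e^{\mathrm i\theta_j},\frac23,0)$, where $\theta_j=2\pi j/3$ and $j=0,1,2$;
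- a square at $(\frac{\sqrt3}2e^{\mathrm i\theta'_k},-\frac12,0)$, where $\theta'_k=\chi+k\pi/2$ and $k=0,\dots,3$;
- $m-3$ apex robots at $(0,0,p_a)$, where the $p_a$ have Gram matrix $\Gamma=(4I+\mathbf 1\mathbf 1^{\sf T})/3$.

Call this shape $\tau(\chi)$. Its squared distances are $5/3$ for triangle sides, $3/2$ for square sides, $3$ for diagonals, and $8/3$ for pairs containing an apex. The twelve triangle–square pairs have squared distances
$$\frac83-\frac{\sqrt{15}}3\cos\Big(\chi+\frac{j\pi}6\Big),\qquad j=0,\dots,11.\tag{6}$$
All these values lie in $(4/3,4)$. At $\chi_0=-\pi/12$ the numbers (6) are irrational, so they differ from the four constant values.

On small intervals around the squared distances of $\tau(\chi_0)$, set $w_0=(\tau-\frac83)^2$. Near $8/3$, use $\Lambda(\tau-\frac83)^2$ instead, with $\Lambda\ge1$. This potential is feasible with $T=4/3$ and $v_*=8/3$. Indeed, at the centers of the intervals the inequalities in (4) hold, and $\sqrt\tau(v_*-w_0')=2\sqrt\tau(4-\tau)$.

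Let $S^\circ$ be the traceless part of $\sum_{i\le7}z_iz_i^{\sf T}$ in $\mathbb R^3$. Consider configurations in which the apexes stay in place and the first seven robots lie on the unit sphere of $\mathbb R^3$, with $\sum_{i\le7}z_i=0$ and $S^\circ=0$. Let $\mathcal F$ be the set of their shapes near $\tau(\chi_0)$.

**Lemma 2.** The set $\mathcal F$ is a three-dimensional manifold on which $\mathcal E_0=\sum w_0(\tau_{ik})$ is constant and critical. For large $\Lambda$, the Hessian of $\mathcal E_0$ is positive definite transversally to $\mathcal F$.

Modulo $\tau'(\chi)$, each tangent vector to $\mathcal F$ at $\tau(\chi)$ is a multiple of one that changes the squared distances as follows, for some phase $\varphi$:
$$\begin{aligned}
\text{triangle side opposite } j:&\quad\tfrac53\cos(\varphi-\theta_j),\\
\text{diagonal }(k,k+2):&\quad\tfrac53(-1)^k\cos(\varphi+2\chi),\\
\text{square side }(k,k+1):&\quad\tfrac56\Big[(-1)^k\sin(\varphi+2\chi)-\sqrt{\tfrac56}\cos(\varphi-\theta_k'-\tfrac\pi4)\Big].
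\end{aligned}\tag{7}$$

*Proof.* For seven centered points in $\mathbb R^3$, expanding the squares gives a finite version of the identity behind [10]:
$$\sum_{i<k}(\tau_{ik}-\tfrac83)^2=\text{const}+7\sum_i(\|z_i\|^2-1)^2+\tfrac53\Big(\sum_i(\|z_i\|^2-1)\Big)^2+2\|S^\circ\|_F^2.\tag{8}$$
Displacements out of $\mathbb R^3$ change these distances only to second order. The apex terms vanish on $\mathcal F$ together with their gradients. Thus $\mathcal E_0$ is constant and critical on $\mathcal F$.

**Tangent space.** Write a point of the sphere as $(\zeta,\eta)\in\mathbb C\times\mathbb R$, with azimuth $\theta$. Then
$$\delta\zeta=\zeta\Big(\mathrm i\,\delta\theta-\frac{\eta\,\delta\eta}{1-\eta^2}\Big).$$
The eight real equations defining $\mathcal F$ are
$$\sum\zeta=\sum\eta\zeta=\sum\zeta^2=0,\qquad\sum\eta=0,\qquad\sum\eta^2=\tfrac73 .$$
First harmonics of $(\delta\theta,\delta\eta)$ on the square change $\sum\zeta$ and $\sum\eta\zeta$ arbitrarily. Alternating variations on the square change $\sum\zeta^2$ arbitrarily. Uniform changes of the two heights change the last two sums arbitrarily. Each family leaves the other sums unchanged to first order. The equations are therefore independent, and $\dim\mathcal F=14-8-3=3$.

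Substitution shows that the linearized equations are solved by $\delta\eta_j=0$ and $\delta\theta_j=\sin(\varphi-\theta_j)$ on the triangle, together with
$$\begin{aligned}
\delta\eta'_k&=-\tfrac{7\sqrt{15}}{36}\cos(\varphi-\theta'_k)+\tfrac5{12}(-1)^k\cos(\varphi+2\chi),\\
\delta\theta'_k&=-\tfrac{\sqrt{15}}{27}\sin(\varphi-\theta'_k)-\tfrac5{18}(-1)^k\sin(\varphi+2\chi)
\end{aligned}$$
on the square. The three kinds of squared distance change by
$$\tfrac{5\sqrt3}9(\delta\theta_{j+2}-\delta\theta_{j+1}),\qquad 2(\delta\eta'_k+\delta\eta'_{k+2}),\qquad \delta\eta'_k+\delta\eta'_{k+1}+\tfrac32(\delta\theta'_{k+1}-\delta\theta'_k).$$
This gives (7). The multiples of these variations form a plane transverse to $\tau'(\chi)$.

**Hessian.** Displace robot $i\le7$ by $(a_i,b_i)\in\mathbb R^3\times\mathbb R^{m-3}$, and displace the apexes arbitrarily. After a translation, $\sum a_i=0$. Put $\rho_i=z_i\cdot a_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^7$ whose kernel consists of the affine functions of the $z_i$.

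Since $w_0'(\tau_{ik})=-\frac43-4z_i\cdot z_k$, the second-order contribution of $b$ is
$$\sum_{i<k\le7}w_0'(\tau_{ik})\|b_i-b_k\|^2=-\tfrac{28}3\|\Pi b\|^2.$$
By (8), the quadratic part of the seven-robot energy is thus at least
$$28\|\rho\|^2+2\|\delta S^\circ\|_F^2-\tfrac{28}3\|\Pi b\|^2.\tag{9}$$

Suppose the displacement preserves all apex distances to first order. Then $p_a\cdot(\Pi b)_i=(\Pi\rho)_i$ for all $a$ and $i$. Hence
$$\|\Pi b\|^2=\mathbf 1^{\sf T}\Gamma^{-1}\mathbf 1\,\|\Pi\rho\|^2=\frac{3(m-3)}{m+1}\|\Pi\rho\|^2 .$$
So (9) is nonnegative, and it vanishes only if $\rho=0$, $\delta S^\circ=0$ and $\Pi b=0$. In that case an infinitesimal rigid motion removes $b$. The apex constraints then allow only an infinitesimal rotation of $\mathbb R^{m-3}$, so the change of shape is tangent to $\mathcal F$.

Transversally to $\mathcal F$, the seven-robot Hessian is therefore positive definite on the kernel of the positive semidefinite apex Hessian. A large multiple $\Lambda$ of the latter makes their sum positive definite. ∎

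The squared distances in (7) stay constant during the twist. However, once the square and triangle are slightly distorted, the *ratios* of their deviations depend on $\chi$. We use these ratios to steer $\chi$.

**Lemma 3.** For $N=m+4$ and small $\delta>0$, some feasible potential has a valley with end $\{\tau(\chi):|\chi-\chi_0|\le\delta\}$.

*Proof.* **Step 1: Coordinates.** The *offset* of a pair is its squared distance minus its value in $\tau(\chi_0)$. Let $y$ be the offset of diagonal $(0,2)$, and let $y'$ be that of the triangle side opposite $1$. Extend $\chi$ to nearby shapes by solving one of the relations (6).

By (7), $(y,y',\chi)$ are coordinates on $\mathcal F$. Lemma 2 and the Morse lemma with parameters complete them to a chart $(y,y',\chi,q)$ in which $\mathcal E_0=\text{const}+\|q\|^2$.

Define four signed offsets:

- $u_1$ is the offset of the triangle side opposite $0$;
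- $u_2$ is minus the offset of the triangle side opposite $2$;
- $u_3$ is the offset of the square side $(2,3)$;
- $u_4$ is minus the offset of the square side $(0,1)$.

Substitute $y'=y\kappa$, $q=y\hat q$ and $\chi=\chi_0+\hat\chi$, and put $p=(\kappa,\hat\chi)$. Each $u_l$ vanishes on the twist curve, so $u_l=yA_l(y,p,\hat q)$ with $A_l$ smooth.

At $y=0$ and $\hat q=0$, formula (7) applies with $\varphi=\pi/6+\kappa+O(\|p\|^2)$. Up to $O(\|p\|^2)$, it gives
$$A_{1,2}=\tfrac12(\sqrt3\mp\kappa),\qquad A_{3,4}=\tfrac12\Big(\sqrt{\tfrac56}\pm(\kappa+2\hat\chi)\Big).\tag{10}$$
At $(y,p,\hat q)=0$, the corresponding ratio is $-1$ for the other diagonal. It is $0$ for the remaining triangle side and the two remaining square sides.

**Step 2: The curve.** Consider the equations
$$\sum_l\lambda_l\nabla_pA_l=0,\qquad 2\hat q+\vartheta\sum_l\lambda_l\nabla_{\hat q}A_l=0,\qquad\lambda_2=\lambda_4=1.\tag{11}$$
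By (10), they hold at $(y,p,\vartheta)=0$ with $\lambda_1=\lambda_3=1$ and $\hat q=0$. The Jacobian in $(\lambda_1,\lambda_3,\hat q)$ is block triangular there. It is invertible because $\nabla_pA_1$ and $\nabla_pA_3$ are independent. Hence (11) has a solution depending smoothly on $(y,p,\vartheta)$ near $0$.

Define the curve by evaluating this solution at
$$p=\big(0,\ \delta\sin\log\log(1/y)\big),\qquad\vartheta=h(y)/y .$$
It satisfies V2 and has the required end.

**Step 3: The potential.** Let $U_l(y)$ be the value of $u_l$ on the curve. Since $y\,dp/dy\to0$, we have $U_l'=A_l+o(1)>1/3$ for small $\delta$ and $y$. Every derivative of $U_l$, of its inverse and of $\lambda_l$ is bounded by a power of $1/y$.

Define $g_l$ by $g_l=0$ on $(-\infty,0]$ and
$$g_l'(U_l(y))=\lambda_l(y)h(y),\qquad l=1,\dots,4 .$$
Let $g_0(y)$ be minus the value of $\|q\|^2+\sum_lg_l(u_l)$ on the curve, and set $g_0=0$ for $y\le0$. Each derivative of these five functions is bounded by $h$ times a power of $1/y$. They are therefore smooth and flat at $0$.

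After cutting them off, add to $w_0$ the terms
$$g_1(\tau-\tfrac53)+g_2(\tfrac53-\tau)+g_3(\tau-\tfrac32)+g_4(\tfrac32-\tau)+g_0(\tau-3)+h(\tau-3)^{10}.$$
The result is feasible. Put
$$Z=\|q\|^2+g_0(y)+\sum_lg_l(u_l),$$
and define $P$ by (5).

**Step 4: V1 and V3.** On the curve, $Z=0$ by the choice of $g_0$, and (11) says that $\nabla_{(p,\hat q)}Z=0$. Also $y^2g_l''=(\lambda_l/A_l+o(1))h$ there. The Hessian in $(p,\hat q)$ is thus
$$2y^2\operatorname{diag}(0,I)+h\sum_l\big(\lambda_l/A_l+o(1)\big)\nabla A_l\nabla A_l^{\sf T}+O(yh).$$
The vectors $\nabla_pA_l$ span $\mathbb R^2$, and $y^2\ge h$ for small $y$. So this matrix is at least $c_0hI$. At fixed $y$, the change to $\nu=(y\kappa,\chi,y\hat q)$ is affine and does not increase lengths. This proves V1.

Within distance $h$ of the curve, only the three remaining sides contribute to $P$. Their offsets have size at most $(C\delta+o(1))y$. For small $\delta$ this is below every $U_l(y/13)$. Hence $|P|+\|\nabla P\|\le Ch(y/13)=Ch^{13}$, which proves V3. ∎

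### C. Prescribed Ends with $m+2$ Robots

A spanning configuration of $m+2$ points has one affine dependence up to scale. We use its coefficients as variables and write equations for them into the potential. Encoding equations in configurations is in the spirit of Mnëv's universality theorem [15]. Our tool is Young's inequality in the following form. If $G$ is smooth with $G'>0$ on a compact interval, then
$$Y_G(u,v):=\int_{G(u)}^v\big(G^{-1}(v')-u\big)\,dv'\ \ge\ c_0\,(v-G(u))^2.\tag{12}$$
Moreover, $Y_G(u,v)+uv$ is a primitive of $G$ at $u$ plus a primitive of $G^{-1}$ at $v$.

**Lemma 4.** Let $\mathcal K\subset\mathbb R^\ell$ be nonempty, compact and connected, with $\ell\ge1$. Let $m\ge3\ell+4$ and $N=m+2$. Some feasible potential has a valley whose end is homeomorphic to $\mathcal K$ and consists of local minimizers of $\mathcal E$.

*Proof.* **Step 1: A degenerate potential.** Consider vectors
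$$\mu=(\mu_1,\dots,\mu_m,-1-d,-1+d),\qquad\sum_{i\le m}\mu_i=2 .$$
Put $v_{ik}=\mu_i\mu_k$ and $\pi_2=\sum_{i\le m}\mu_i^2$. Fix such a vector $\mu^0$ with $d=0$. Choose its first $m$ entries in $(0,2/3)$, distinct and with distinct pairwise products. A superscript $0$ denotes values at $\mu^0$.

Take compact intervals $I_-\subset(-\frac23,0)$, $I_+\subset(0,\frac49)$ and $I_1=[0.95,1.05]$ whose interiors together contain all $v^0_{ik}$. For small $\beta>0$, define
$$\Psi_0(v)=\begin{cases}v+\frac14v^2+\frac12(m-1)\beta\log|v|,&v\in I_-,\\ v-\beta\log v,&v\in I_+,\\ \big(2-\frac12\pi_2^0-\frac12m(m-1)\beta\big)v+\frac12\beta(v-1)^2,&v\in I_1.\end{cases}$$

Given a smooth $\Psi$ that is $C^2$-close to $\Psi_0$, let $\psi=\Psi'$. Then $\psi'>0$, and we define $w$ by $w'=\psi^{-1}$. To check (4) with $v_*=2$ and $T=2/3$, take $\Psi=\Psi_0$ and let $\beta\to0$. The limits are:

| | $\tau=\psi(v)$ | $\sqrt\tau\,(2-v)$ | $w'+2\tau w''$ |
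|---|---|---|---|
| $I_-$ | $1+v/2\in(\frac23,1)$ | $>2$ | $4+3v>2$ |
| $I_+$ | $1$ | in $(\frac{14}9,2)$ | $\infty$ |
| $I_1$ | $2-\pi_2^0/2\in(\frac43,2)$ | $<\frac32$ | $\infty$ |

Thus $w$ is feasible for a fixed small $\beta$ and every $\Psi$ sufficiently close to $\Psi_0$.

Direct summation gives
$$-\sum_{i<k}\Psi_0(v_{ik})=\text{const}+\Big(2-\frac{\pi_2+\pi_2^0}2\Big)d^2+O(d^4).\tag{13}$$
The coefficient of $d^2$ is positive near $\mu^0$. When $d=0$, we also have
$$\sum_{k\ne i}\mu_k\Psi_0'(v_{ik})=0\quad(i\le m),\qquad\sum_{i<k}v_{ik}\Psi_0'(v_{ik})=\frac{\pi_2-\pi_2^0}2.\tag{14}$$

**Step 2: Inserting a penalty.** Put $s_i=\log(\mu_i/\mu_i^0)$ for $i\le m-2$. Work on a fixed small cube around $s=0$, with $d$ small, so that products with different base values have disjoint ranges. Suppose that on this cube
$$Q(s)=\sum_if_i(s_i)+\sum_{i<k}f_{ik}(s_i+s_k)\ge0,\tag{15}$$
where the $f_i$ and $f_{ik}$ are smooth and have zero derivative at $0$.

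Form $\Psi$ from $\Psi_0$ by subtracting $\varepsilon f_{ik}(\log(v/v_{ik}^0))$ near $v^0_{ik}$ and $\frac\varepsilon2f_i(\log(|v|/\mu_i^0))$ near $-\mu_i^0$. Use cutoffs with disjoint supports that equal one on the ranges just mentioned. For small $\varepsilon>0$, the resulting $w$ is feasible. The sum (13) gains $\varepsilon Q(s)+O(\varepsilon d^2)$, because it is even in $d$.

Let $H(\mu)=\sum_{i<k}v_{ik}\psi(v_{ik})$. For $d=0$,
$$H=\tfrac12(\pi_2-\pi_2^0)+\varepsilon\cdot(\text{a smooth function of }s).\tag{16}$$

We claim that if $d=Q=H=0$, then $\tau_{ik}=\psi(v_{ik})$ is a shape in $\mathcal S$ with affine dependence $\mu$. View $\tau$ as a symmetric matrix with zero diagonal. The first $m$ entries of $\tau\mu$ vanish by (14) and $\nabla Q=0$. The last two are equal, and they vanish because $\mu^{\sf T}\tau\mu=2H=0$.

So $\mu$ lies in the kernel of the form (3). A complement of $\mu$ in $\mathbf 1^\perp$ consists of the vectors $(a_1,\dots,a_m,b,-b)$ with $\sum a_i=0$. On these, the form equals
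$$\big(\tfrac12+O(\beta+\varepsilon)\big)\|a\|^2+\tau_{m+1,m+2}\,b^2.$$
This is positive definite, which proves the claim.

In particular, $\mu^0$ gives a shape $\tau^0$, which does not depend on $Q$ or $\varepsilon$. Fix a small chart around $\tau^0$ with $y=\tau_{12}-\tau^0_{12}$. In this chart the normalized affine dependence $\mu$ is a smooth function of the shape, and $\sum v_{ik}\tau_{ik}=0$ by (3). Therefore
$$\mathcal E=\sum_{i<k}\big(w(\tau_{ik})-v_{ik}\tau_{ik}\big)=\text{const}-\sum_{i<k}\Psi(v_{ik})+\sum_{i<k}Y_\psi(v_{ik},\tau_{ik}).$$
By (12) and (13), we can write $\mathcal E=\text{const}+Z$ with
$$Z\ge c_0\Big(d^2+Q(s)+\sum_{i<k}(\tau_{ik}-\psi(v_{ik}))^2\Big),\tag{17}$$
where $Z=0$ wherever the right side vanishes.

**Step 3: The equations.** Translate and shrink $\mathcal K$ into a small ball around $0$. Since $\mathcal K$ is compact and connected, it contains a sequence whose steps tend to zero and whose tails are all dense in $\mathcal K$. Join consecutive points in unit time using one fixed smooth step function. Evaluating this path at time $1/\sigma$ gives a smooth curve $B(\sigma)$. Its limit set as $\sigma\downarrow0$ is $\mathcal K$, and each of its derivatives is bounded by a power of $1/\sigma$.

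Let $\theta(\sigma)=\exp(-\sigma^{-1/2})$ for small $\sigma>0$, and let $\theta=0$ for $\sigma\le0$. Put $G(u)=u+u^2/2$. Write $s_1=\sigma$ and $s_2=\sigma'$, and call the next $3\ell$ variables $\xi_j,\eta_j,\zeta_j$. Impose
$$\begin{aligned}
\sigma'&=\sigma+\theta(\sigma),&\eta_j&=\sigma+\theta(\sigma)\big(1+B_j(\sigma)+\sigma+\theta(\sigma)/2\big),\\
\zeta_j+\sigma&=G(\xi_j+\sigma),\qquad&\zeta_j+\eta_j&=G(\xi_j+\sigma').
\end{aligned}\tag{18}$$
The right sides in the first row differ from $\sigma$ by smooth functions flat at $0$. Cut off $\theta$ so that both have derivative at least $1/2$ everywhere.

Let $Q$ be the sum of the Young gaps (12) of all equations (18), plus $s_i^2$ for each unused $i\le m-2$. Each argument of a gap is one variable or a sum of two. Also, every quadratic form is a linear combination of the $s_i^2$ and $(s_i+s_k)^2$. Hence $Q$ has the form (15). Now choose $\varepsilon$ small.

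Subtracting the equations in the second row of (18) gives
$$\theta(\sigma)\,\big(\xi_j-B_j(\sigma)\big)=0 .$$
For each small $\sigma>0$, the equation $Q=0$ therefore has a unique solution $s$, and it satisfies $\xi=B(\sigma)$.

Set $d=0$. By (16), the conditions $\sum_{i\le m}\mu_i=2$ and $H=0$ prescribe the sum and the sum of squares of $\mu_{m-1},\mu_m$. Since $\mu^0_{m-1}\ne\mu^0_m$, they determine these two entries smoothly near their base values.

Step 2 now yields a curve of shapes on which $Z=0$. It stays in a compact part of the chart when $\mathcal K$ and $\varepsilon$ are small. Along it,
$$y=\psi(v^0_{12}e^{2\sigma+\theta})-\psi(v^0_{12})$$
is a smooth function of $\sigma$ with positive derivative, so V2 holds. The shape is a continuous injective function of $s$. The limit set of $s$ is given by $\xi\in\mathcal K$ and $\zeta_j=G(\xi_j)$, with all other entries zero. Thus the end is homeomorphic to $\mathcal K$.

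**Step 4: The Hessian.** Since $Z\ge0$, its gradient vanishes on the curve. At a point of the curve, take a tangent vector to $\mathcal S$ with $\dot y=0$; in this step, dots denote derivatives along that vector. Let $\Theta^2$ be the sum of the squared derivatives of $d$, of all $\tau_{ik}-\psi(v_{ik})$, of the residuals of (18), and of the unused $s_i$. By (12) and (17), the Hessian on this vector is at least $c_0\Theta^2$.

From $\dot y=0$ we get $\dot\sigma+\dot\sigma'=O(\Theta)$. The first row of (18) then gives $\dot\sigma,\dot\sigma',\dot\eta_j=O(\Theta)$. The second row gives
$$\dot\zeta_j=G'(\xi_j+\sigma)\dot\xi_j+O(\Theta)=G'(\xi_j+\sigma')\dot\xi_j+O(\Theta).$$
Hence $\theta\dot\xi_j=O(\Theta)$, and $\dot s=O(\Theta/\theta)$.

By (3), $H=\sum v_{ik}(\psi(v_{ik})-\tau_{ik})$, so $\dot H=O(\Theta)$. Together with (16) and $\sum_{i\le m}\dot\mu_i=0$, this gives $\dot\mu_{m-1},\dot\mu_m=O(\Theta/\theta)$. Thus $\dot\tau=O(\Theta/\theta)$, and $\nabla^2_\nu Z\succeq c_0\theta^2I$. Since $y$ is comparable to $\sigma$, we have $c_0\theta^2\ge h(y)^3$ for small $y$. This proves V1.

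Finally, add $h(\tau-\tau_{12}^0)^{10}$ to $w$, with a nonnegative cutoff. Only the pair $(1,2)$ is affected, so V3 holds with $P=0$ for small $y$. Both $Z$ and the added term are nonnegative and vanish on the end. The end therefore consists of local minimizers. ∎

## V. Convergence Analysis

**Lemma 5.** Under A1 and A2, with $\alpha$ admissible, $X(t)$ exists for all $t\ge0$ and stays in a compact set on which all distances exceed $r$. Moreover, $\nabla V(X(t))\to0$.

*Proof.* By (2), $\dot V\le-c_0\|\nabla V\|^2$. Sublevel sets of $V$ are compact and avoid distance $r$, because $\int_r^R\alpha=\infty$. Hence $\dot X$ is bounded, and $\|\nabla V\|^2$ is integrable and uniformly continuous in time. Barbalat's lemma applies. ∎

This recovers C1, C2 and C3(a) of [1]. The next lemma shows that trajectories follow a valley whatever the manifold is.

**Lemma 6.** Suppose that A1 holds, $\alpha$ is admissible, and the energy has a valley. Then there is a nonempty open set of initial states $X(0)$ from which the shape stays in the chart and has the end of the valley as its limit set. This open set contains states with $\Phi=0$ and depends on $f$ only through $L$.

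*Proof.* The positive multiple in (5) affects only constants, so we take it to be one. We also drop the additive constant from $V$. Put $\Delta=\nu-\gamma(y)$.

The third derivatives of $Z$ are bounded near the curve. By V1, $\nabla_\nu^2Z\succeq\frac12h^3I$ when $\|\Delta\|\le h^4$ and $y$ is small. In that region,
$$Z\ge\tfrac14h^3\|\Delta\|^2,\qquad\|\nabla_\nu Z\|^2\ge h^3Z.\tag{19}$$
For small $y_1>0$, define
$$W=\tfrac12\sum_i\Phi_i^{\sf T}K_i\Phi_i+\tfrac{cN}2\|\bar z\|^2+Z,\qquad
\mathcal T=\{0<y\le y_1,\ \|\Delta\|\le h^4,\ W\le h^{15}\}.$$
On $\mathcal T$ we have
$$\|\Delta\|\le2h^6,\qquad\|\nabla W\|^2\ge c_0h^3W,\qquad\tfrac12h^{10}\le V\le2h^{10}.\tag{20}$$
Choose $y_2>0$ with $4h(y_2)^{10}<h(y_1)^{10}$. Start anywhere in the interior of $\mathcal T$ with $y<y_2$.

**The trajectory stays in $\mathcal T$.** By (20) and $\dot V\le0$, it reaches neither $\|\Delta\|=h^4$ nor $y=y_1$. Where $W=h^{15}$, we have $\|\nabla W\|\ge c_0h^9$, while $\nabla(V-W)$ and $\nabla(h^{15})$ are $o(h^9)$. The bounds on $M$ then give
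$$\frac d{dt}(W-h^{15})=-\big(\nabla W+o(h^9)\big)^{\sf T}M\big(\nabla W+o(h^9)\big)<0$$
when $y_1$ is small.

The full gradient of $Z$ vanishes on the curve by V1, so $\|\nabla V\|=O(h^6)$ on $\mathcal T$. Thus $|\dot y|\le Cy$, and $y$ cannot reach $0$ in finite time.

**There is no critical point in $\mathcal T$.** Differentiate in $y$ with $\Delta$, $\Phi$ and $\bar z$ fixed. For every $y$, the function $Z(y,\gamma(y)+\Delta)$ and its $\Delta$-gradient vanish at $\Delta=0$. Its $y$-derivative is therefore
$$O\big((1+\|\gamma'\|)\|\Delta\|^2\big)=O(h^{11}).$$
The derivative of $P$ is also $O(h^{11})$, by V2 and V3. The derivative of $h^{10}$ is $10h^{10}/y^2$, which dominates both.

Each set $\mathcal T\cap\{y\ge\epsilon\}$ is compact, so Lemma 5 forces $y(t)\to0$. Then $\Delta(t)\to0$. By continuity, $y(t)$ passes through every small positive value. The shape thus has the same limit set as the curve. ∎

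For small teams we use the rank-deficiency argument familiar from low-rank semidefinite optimization [13].

**Lemma 7.** Let $N\le m+1$ and let $\alpha$ be admissible. The stable formations are exactly the centered regular simplices of one fixed side length. Under A1 and A2, a trajectory that accumulates at one of them settles exponentially.

*Proof.* The function $w'(\tau)=c/(2N)-\alpha(\sqrt\tau)/(2\sqrt\tau)$ is nondecreasing. It has a unique zero $\tau_*\in(r^2,R^2)$, and $w''(\tau_*)>0$. Centered regular simplices with squared side $\tau_*$ are therefore the global minimizers of $E$.

Let $z$ be a local minimizer, and let $\Omega$ be the Laplacian with edge weights $w'(\tau_{ik})$. Viewing $z$ as an $N\times m$ matrix, we have $\bar z=0$ and $\Omega z=0$.

If the points are affinely independent, then $\Omega=0$. Otherwise they lie in a hyperplane. Moving robot $i$ by $\epsilon a_i$ normal to it changes $E$ by $\epsilon^2a^{\sf T}\Omega a+o(\epsilon^2)$. In both cases $\Omega\succeq0$, and so
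$$\sum_{i<k}w'(\tau_{ik})(\tau_{ik}-\tau_*)=\operatorname{tr}(z^{\sf T}\Omega z)-\tfrac12\tau_*\operatorname{tr}\Omega\le0 .$$
Each term on the left is positive unless $\tau_{ik}=\tau_*$. This proves the first claim.

At a simplex, $z\mapsto(\bar z,\tau)$ is a submersion into $\mathbb R^m\times\mathbb R^{N(N-1)/2}$. Hence $\|\nabla V\|^2$ is comparable to $V-\min V$ near the minimizers. If a trajectory accumulates at one of them, then $V\downarrow\min V$, since $\Phi\to0$. By (2), both $V-\min V$ and $\|\dot X\|$ then decay exponentially. ∎

Call $\alpha$ *piecewise analytic* if $(r,\infty)$ splits into finitely many intervals such that $\alpha$ extends analytically from each to a neighborhood of its closure in $(r,\infty)$. The example $(s-R)^2/(s-r)^2$ of [1], extended by zero, is of this kind.

**Lemma 8.** Under A1 and A2, if $\alpha$ is admissible and piecewise analytic, then every trajectory settles.

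*Proof.* We follow the Łojasiewicz argument as in [5]. Let $X_\infty$ be an accumulation point, and put $V_\infty=V(X_\infty)$. Near this critical point, $V$ is $C^1$ and subanalytic. By [6], there is $\varrho\in[0,1)$ with $|V-V_\infty|^\varrho\le C\|\nabla V\|$ at all nearby points where $V\ne V_\infty$.

If $V$ reaches $V_\infty$ in finite time, then $X$ is constant from then on. Otherwise (2) gives
$$-\frac d{dt}(V-V_\infty)^{1-\varrho}\ge c_0\|\dot X\|$$
near $X_\infty$. Once the trajectory is close enough to $X_\infty$, this bound prevents it from leaving the neighborhood and shows that its remaining length is finite. ∎

**Theorem 1.** Let $m\ge3$, $N=m+4$ and $c>0$, and assume A3. There is a smooth admissible $\alpha$ with the following property. For every $f$ satisfying A1 and all positive diagonal gains $K_i$, there is a nonempty open set of initial states satisfying A2 from which

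1. all virtual distances remain in $(r,R)$, so all robots remain neighbors;
2. twelve of the distances $\|\omega_i(t)-\omega_k(t)\|$ have no limit;
3. the closest pair in virtual coordinates changes infinitely often.

*Proof.* Combine Lemmas 1, 3 and 6. None of the twelve quantities (6) is constant on the end of the valley. Near $\chi_0$, the two smallest squared distances are those with $j=0$ and $j=1$, both about $1.42$ before rescaling. The first is smaller for $\chi>\chi_0$, and the second is smaller for $\chi<\chi_0$. ∎

**Theorem 2.** Let $\mathcal K\subset\mathbb R^\ell$ be nonempty, compact and connected, with $\ell\ge1$. Let $m\ge3\ell+4$, $N=m+2$ and $c>0$, and assume A3. There is a smooth admissible $\alpha$ with the following property. For every $f$ satisfying A1 and all positive diagonal gains $K_i$, there is a nonempty open set of initial states satisfying A2 from which the limit set of shapes is homeomorphic to $\mathcal K$. Every accumulation point of $z(t)$ is then a stable formation.

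*Proof.* Combine Lemmas 1, 4 and 6, and note that $\bar z\to0$ by Lemma 5. ∎

**Theorem 3.** Assume A1 and A2, and let $\alpha$ be admissible.

1. If $N\le m+1$, every trajectory that accumulates at a stable formation converges exponentially to a regular simplex.
2. If $\alpha$ is piecewise analytic, every trajectory settles, for all $N$ and $m$.

Consequently, for $m\ge7$ and under A3, the least $N$ for which some admissible repulsion lets a trajectory accumulate at a stable formation without settling is exactly $m+2$.

*Proof.* Apply Lemmas 7 and 8, and Theorem 2 with $\mathcal K=[0,1]$. ∎

**Remark 1.** In Theorem 1, $\int_0^\infty\|\dot\omega_i-\dot\omega_k\|\,dt=\infty$ for twelve pairs. Under the hypotheses of [1], C2 therefore cannot be strengthened to any integrable rate, such as $O(t^{-1-\epsilon})$, even for almost every initial state. When $f$ is an affine isometric embedding, the physical distances also fail to converge, because $\Phi\to0$.

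## VI. Verification in the Original Setting

The simulations in [1] use $N=7$, $m=3$, $r=0.4$, $R=1.6$ and $c=20$. Both parametrizations used there satisfy A1, and the radii satisfy A3. Theorem 1 thus applies with only $\alpha$ changed.

For explicit values, scale the configuration of Section IV-B to a sphere of radius $1/2$. Near the distances that occur, the unperturbed repulsion is
$$\alpha_0(s)=\tfrac{60}7\,s(1-s^2).$$
It is positive and decreasing on $(1/\sqrt3,1)$, which contains all 21 distances.

As a check, $\sum_kz_k=0$ and $\sum_kz_kz_k^{\sf T}=\frac7{12}I$ for every twist angle. The total repulsion on robot $i$ is therefore
$$\tfrac{60}7\sum_k\big(\tfrac12+2z_i\cdot z_k\big)(z_i-z_k)=20z_i,$$
which exactly balances the attraction. Lemma 3 modifies $\alpha_0$ only near $s^2=3/8$, $5/12$ and $3/4$. After this modification, the triangle twists back and forth over the square forever, with an amplitude that does not decay.

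## VII. Conclusion

Smoothness and monotonicity of the repulsion do not make an ordering-flexible formation settle. Under A1–A3, this fails on open sets of initial states for every $m\ge3$. For $m\ge7$, wandering among stable formations first becomes possible with exactly $m+2$ robots. Piecewise analyticity restores convergence.

The drift in our examples is driven by extremely small forces, and we do not expect it to be visible in a finite simulation. The examples limit what can be proved from the hypotheses of [1]. We have not treated $m=2$ or found the least team size for $3\le m\le6$. For $N\le m+1$ and general admissible repulsions, we make no claim about trajectories that accumulate only at unstable equilibria.
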